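# Every Rule That Favours Large Residuals Can Slow Down the Randomized Sparse Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** With uniform sampling, the randomized sparse Kaczmarz method reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ steps, and accuracy $O(\delta)$ from data with noise level $\delta$. Neither bound involves a condition number. We prove that every sampling rule with a fixed preference for large residuals loses both guarantees. This covers the weighted, partially weighted, greedy and Kaczmarz–Motzkin rules, their mixtures with uniform sampling, and rules with memory. On one system with only $O(\log\log(1/\varepsilon))$ equations, all rules of bias $\beta$ are slower than uniform sampling by a factor $\varepsilon^{-c\beta^2}$. With noisy data, no stopping rule gives an error of order better than $\delta^{1-c\beta^2}$. Upper bounds show that the order $\beta^2$ is sharp and that the number of equations is nearly minimal. One scalar line search per step restores the noiseless guarantee.

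## 1 Introduction

Consider a consistent linear system $Ax=b\neq0$, where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$ of unit length. The randomized Kaczmarz method (Strohmer and Vershynin 2009) projects onto one random equation at a time. Its sparse variant (Lorenz et al. 2014; Schöpfer and Lorenz 2019) starts from $x_0=x_0^*=0$ and iterates
$$x_{k+1}^*=x_k^*-t_ka_{i_k},\qquad x_{k+1}=S_\lambda(x_{k+1}^*).\tag{1}$$
Here $S_\lambda$ is soft shrinkage, $r_k=Ax_k-b$ and $t_k=r_k(i_k)$. With uniform $i_k$ the method is called RaSK. It converges to the solution $\hat x$ of
$$\min f(x):=\lambda\|x\|_1+\tfrac12\|x\|_2^2\quad\text{subject to}\quad Ax=b.\tag{2}$$

Many sampling rules try to improve on this by preferring large residuals (De Loera et al. 2017; Bai and Wu 2018; Groß 2021; Steinerberger 2021). Zhang et al. (2023) studied WRaSK, which picks row $i$ with probability proportional to $|r_k(i)|^p$, and a partially weighted version, PWRaSK. Their linear convergence factor for WRaSK is no worse than that of RaSK and improves as $p$ grows.

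This compares two upper bounds. Both depend on the smallest singular value over all column submatrices and on the smallest nonzero entry of $\hat x$. RaSK also has guarantees that are free of these quantities. Let $D_k$ be the Bregman distance to $\hat x$ and $R$ the size of a dual certificate. Then $\mathbb ED_k\le mR^2/k$, and for noise level $\delta$ early stopping gives $\mathbb ED_k\le3R\delta$.

Can a rule prefer large residuals and keep these guarantees? We show that it cannot. Put $\chi=R^2/D_0$ and let $T(\varepsilon)$ be the first $k$ with $D_k\le\varepsilon D_0$. We construct systems on which, with high probability,
$$T(\varepsilon)\le10m\chi\,\varepsilon^{-1}\ \text{ for RaSK},\qquad T(\varepsilon)\ge\chi\,\varepsilon^{-1-c\beta^2}\ \text{ for every rule of bias }\beta .$$
The ratio of these bounds is doubly exponential in $m$. With noisy data the loss concerns the attainable accuracy, so further iterations do not help.

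The closest earlier results concern fully greedy selection. For $\lambda=0$ this is matching pursuit, whose rate is suboptimal (Livshitz and Temlyakov 2003) and has been determined by Klusowski and Siegel (2023). Their examples use a new row in every iteration, a regime in which the bound $mR^2/k$ says nothing. For coordinate descent, Nutini et al. (2015) showed that greedy selection has a better linear rate bound, and Stich et al. (2017) gave examples where it gains only a constant factor. The $O(1/k)$ bound of Karimireddy et al. (2019) involves the size of a level set, which can be far larger than $R$. Theorem 4 and Proposition 5 below adapt ideas from the analysis of AdaBoost by Mukherjee et al. (2013).

Section 2 collects known facts, and Section 3 states the lower bounds. Section 4 discusses their sharpness and a remedy. Section 5 concludes. The longer proofs are in the appendices.

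## 2 Preliminaries

We write $v(i)$ for the $i$-th entry of $v$ and $e_i$ for the $i$-th unit vector. The letters $c,C$ denote positive absolute constants.

### 2.1 The Bregman distance and the dual function

The conjugate of $f$ is $f^*=\frac12\|S_\lambda(\cdot)\|_2^2$, and
$$D_k:=D_f^{x_k^*}(x_k,\hat x)=f^*(x_k^*)-\langle x_k^*,\hat x\rangle+f(\hat x).$$
A *certificate* is a vector $\hat y$ with $A^T\hat y\in\partial f(\hat x)$. A feasible point solves (2) if and only if it has one. We fix a certificate of least $\ell_1$-norm and put $R=\|\hat y\|_1$.

Let $F(y)=f^*(A^Ty)-\langle b,y\rangle$, $y_0=0$ and $y_{k+1}=y_k-t_ke_{i_k}$. Then
$$x_k^*=A^Ty_k,\qquad r_k=\nabla F(y_k),\qquad D_k=F(y_k)-F(\hat y).$$

The choice $t_k=r_k(i_k)$ is the *inexact step*, which we use unless stated otherwise. The *exact step* minimizes $t\mapsto F(y_k-te_{i_k})$; if there are several minimizers, we take the one of least modulus. WRaSK with exact steps is called EWRaSK.

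**Lemma 1** (Lorenz et al. 2014; Schöpfer and Lorenz 2019). *For both steps,*
$$F(y_{k+1})\le F(y_k)-\tfrac12r_k(i_k)^2,\qquad \tfrac12\|x_k-\hat x\|_2^2\le D_k\le\langle r_k,y_k-\hat y\rangle .$$

The first inequality uses only that $\nabla f^*$ is 1-Lipschitz, so it holds for any right-hand side. Note also that $D_0=\langle A^T\hat y,\hat x\rangle-\frac12\|\hat x\|_2^2\le R^2/2$.

### 2.2 Uniform sampling

Bounds of the following kind are known. See Nesterov (2012) and Petra (2015) for exact data, and Burger and Osher (2004) and Jin et al. (2023) for the order $\delta$.

**Lemma 2.** *Run RaSK with data $b^\delta$, where $\|b^\delta-b\|_2\le\delta$, and put $s=1+k/m$. Then*
$$\mathbb ED_k\le (R^2+\delta R)/s+s\delta^2/2 .$$
*For $\delta=0$ this gives $T(\varepsilon)\le10m\chi/\varepsilon$ with probability at least $0.9$. For $0<\delta\le R$ and $s\in[R/\delta,R/\delta+1]$ it gives $\mathbb ED_k\le3R\delta$.*

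*Proof.* Let $F^\delta$ be the dual function for $b^\delta$. Put $H_k=F^\delta(y_k)-F^\delta(\hat y)$ and $V_k=H_k+\frac12\|y_k-\hat y\|_2^2$. By Lemma 1 and convexity, $H_k$ is nonincreasing and $\mathbb EV_{k+1}\le\mathbb EV_k-\mathbb EH_k/m$. Hence
$$s\,\mathbb EH_k+\tfrac12\mathbb E\|y_k-\hat y\|_2^2\le V_0\le R^2+\delta R.$$
Finally, $D_k\le H_k+\delta\|y_k-\hat y\|_2\le H_k+\|y_k-\hat y\|_2^2/(2s)+s\delta^2/2$. ∎

## 3 Lower bounds for residual-based sampling

### 3.1 The sampling rules

A sampling rule draws $i_k$ from a distribution $\pi_k$, which may depend on the data and on the whole history.

**Definition 1.** A rule is *monotone* if $|r_k(i)|\ge|r_k(j)|$ implies $\pi_k(i)\ge\pi_k(j)$. A monotone rule is *$\beta$-biased*, $0<\beta\le1$, if the following holds. Whenever $t=\|r_k\|_\infty>0$ and all but at most one of the numbers $|r_k(i)|$ lie in $\{t,t/2\}$,
$$\pi_k(j)\le(1-\beta)\pi_k(i)\qquad\text{for }|r_k(i)|=t,\ |r_k(j)|=t/2 .$$

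Monotone rules treat ties equally, and bias is required only on one special family of residuals. Chebyshev's sum inequality and Lemma 1 give, for every monotone rule,
$$\Delta_k:=\sum_i\pi_k(i)r_k(i)^2\ge\frac{\|r_k\|_2^2}{m},\qquad \mathbb E\sum_k\Delta_k\le2D_0.\tag{3}$$
Thus its guaranteed one-step gain is at least that of RaSK.

**Example 1.**

(a) WRaSK has $\beta=1-2^{-p}$. The maximal residual rule with uniformly broken ties ($p=\infty$) has $\beta=1$. The rule of Bai and Wu has $\beta=3/4$.

(b) The Kaczmarz–Motzkin rule with sample size $s\ge2$ and uniformly broken ties has $\beta=1/2$. The row of increasing rank $l$ has weight $\binom{l-1}{s-1}$, and this weight divided by $l-1$ is nondecreasing. The rows at level $t/2$ occupy the ranks from 1 or 2 up to some $l_0$. Their mean weight is therefore at most half the weight of rank $l_0+1$.

(c) PWRaSK has $\beta=1/2$. It inspects the rows in random order and selects the first whose absolute residual strictly exceeds that of the next, or else the last row. If an order selects $j$ and $|r_k(i)|>|r_k(j)|$, exchanging $i$ and $j$ gives an order selecting $i$. This proves monotonicity. In the situation of Definition 1, $j$ must have been followed by the exceptional row. Exchanging also that row with $j$ gives a second injection, whose image is disjoint from the first.

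(d) Using a $\beta$-biased rule with probability $\theta$, and uniform sampling otherwise, is $\theta\beta$-biased.

### 3.2 Worst-case analysis

We take $\lambda=1$. Any other $\lambda>0$ reduces to this by scaling $b$.

**Theorem 1 (Noiseless case).** *Let $0<\beta\le1$ and let $m\ge C\beta^{-4}\ln(2/\beta)$ be odd. There are $\varepsilon\le\exp(-e^{c\beta^4m})$ and a system with $m$ unit rows, $n\le\ln(1/\varepsilon)$ unknowns, a 1-sparse solution and $\chi\le\varepsilon^{-C}$, on which every $\beta$-biased rule satisfies*
$$T(\varepsilon)\ge\chi\,\varepsilon^{-1-c\beta^2}$$
*with probability at least $0.9$.*

**Theorem 2 (Noisy case).** *Let $\beta$ and $m$ be as in Theorem 1. Consider either*

*(a) any $\beta$-biased rule with inexact steps, or*

*(b) EWRaSK with $0\le p\le\infty$ and $|1-2^{2-p}|\ge\beta$.*

*There are a system with $m$ unit rows and a 1-sparse solution $\hat x$, and data $b^\delta$ with $0<\|b^\delta-b\|_2=\delta\le\exp(-e^{c\beta^4m})$, such that with probability at least $0.9$ the iterates computed from $b^\delta$ satisfy*
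$$D_f^{x_k^*}(x_k,\hat x)\ge R\,\delta^{1-c\beta^2}\qquad\text{for all }k\ge0 .$$

Both theorems are proved in Appendix A.

**Remark 1.**

(a) Part (b) applies to every $p\ne2$, including $p=0$. With exact steps, even uniform sampling loses the order $\delta$.

(b) The linear rate of Zhang et al. remains valid on these systems. Its factor is too close to 1 to be informative.

(c) The constants in the proof are extremely small. The theorems rule out general guarantees and do not predict behaviour on typical data.

## 4 Some remarks about the lower bounds

### 4.1 The number of equations

Fix $\beta$ and $0<\alpha\le c\beta^2/2$. By Theorem 1, a bound $T(\varepsilon)\le C(m)\chi\varepsilon^{-1-\alpha}$ for a $\beta$-biased rule requires $\ln\ln C(m)$ to grow linearly along odd $m$. This is sharp up to a factor $\ln m$.

**Theorem 3.** *Let $\alpha,\varepsilon\in(0,1)$. For every system and every monotone rule, with probability at least $0.9$,*
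$$T(\varepsilon)\le\exp\big((Cm/\alpha)^{m+1}\big)\,\chi\,\varepsilon^{-1-\alpha}.$$

### 4.2 The effect of the parameter $p$

**Theorem 4.** *Let $0<p<\infty$ and $\alpha,\varepsilon\in(0,1)$. For every system, with probability at least $0.9$, WRaSK satisfies*
$$T(\varepsilon)\le C_\alpha m^2\chi\,\varepsilon^{-1-4p^2/(p+2)^2-\alpha},$$
*where $C_\alpha$ depends only on $\alpha$.*

Theorems 3 and 4 are proved in Appendix B. Let $\gamma(p)$ be the infimum of the exponents $\gamma$ for which WRaSK satisfies $T(\varepsilon)\le\mathrm{poly}(m)\chi\varepsilon^{-\gamma}$ with probability at least $0.9$, for all systems and all $\varepsilon$. Theorems 1 and 4 give
$$1+c\Big(\frac p{p+2}\Big)^2\le\gamma(p)\le1+4\Big(\frac p{p+2}\Big)^2\qquad(0<p<\infty).$$
So the order $\beta^2$ in Theorem 1 is sharp. By this measure, $p=0$ is the unique best parameter.

### 4.3 The rescaled sparse Kaczmarz method

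The loss occurs because $y_k$ drifts far from $\hat y$. The rescaling used in AdaBoost.S (Mukherjee et al. 2013) makes this harmless. After each step, replace $y_{k+1}$ by $sy_{k+1}$, where $s$ minimizes $F(sy_{k+1})$. This needs only $x_{k+1}^*$ and the scalar $\langle b,y_{k+1}\rangle$, and it costs as much as one exact step.

**Proposition 5.** *With rescaling and either step, every monotone rule satisfies $\mathbb ED_k\le2mR^2/k$. With $q=p+2$ and $q'=q/(q-1)$, the weighted rule satisfies*
$$\mathbb ED_k\le2m^{2/q}\|\hat y\|_{q'}^2/k,$$
*and this bound is nonincreasing in $p$.*

*Proof.* Rescaling does not increase $F$ and ensures $\langle r_k,y_k\rangle=0$. Hence $D_k\le-\langle r_k,\hat y\rangle$. Combine this with (3), or with the Hölder bound $\Delta_k\ge m^{-2/q}\|r_k\|_q^2$. Lemma 1 and Jensen's inequality give $\mathbb ED_{k+1}\le\mathbb ED_k-(\mathbb ED_k)^2/\Gamma$, where $\Gamma$ is the stated numerator. Thus $1/\mathbb ED_k$ grows by at least $1/\Gamma$ per step. Monotonicity in $p$ is the power mean inequality. ∎

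## 5 Conclusion

A fixed preference for large residuals improves the one-step estimate of the sparse Kaczmarz method. It also destroys the condition-free rate and the error order $\delta$ under noise. For WRaSK the loss in the exponent has exact order $\min\{p,1\}^2$, and rescaling removes it in the noiseless case. We leave open the exact value of $\gamma(p)$, iteration lower bounds for exact steps, and the case $p=2$ of Theorem 2(b).

## Appendix A Proof of Theorems 1 and 2

We make the dual iterates descend a maximum of linear functions whose slopes are arranged in blocks. During one block, the bias displaces the iterate in a direction in which RaSK would not move on average. The next block sees this displacement as an error at least twice as large as the previous one. The function value falls while the iterate runs away.

Fix a sign $\sigma$, equal to $-1$ in Theorem 2(b) with $p<2$ and to $+1$ otherwise. Write $m=2d+1$ and put
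$$\eta=10^{-9}\beta,\quad \kappa=\frac{\eta}{2400},\quad J=\Big\lceil\frac{40}{\kappa\beta}\Big\rceil,\quad K=\lfloor e^{\eta^4d/32}\rfloor,\quad N=2^{K/(2J)}.$$
Then $J$ has order $\beta^{-2}$ and $\eta^2J\le10^{-4}$. By the assumption on $m$, we may suppose that $K\ge\max\{m,J^2\}$ and that $K$ exceeds any given absolute constant.

### A.1 The slopes

On $\mathbb R^d$ let $(u,v)=\langle u,v\rangle/d$. The block of an integer $j$ is $B(j)=\lceil j/J\rceil$. For $g\in\{\pm1,\pm\frac12\}^d$, let $g^\omega$ be obtained by multiplying the entries of modulus $\frac12$ by $\omega$. Put $P=0.99-\eta^2$.

**Lemma 3.** *There are vectors $g_j\in\{\pm1,\pm\frac12\}^d$, $1-J\le j\le K$, such that:*

*(i) $g_j(1)=1$ for all $j$;*

*(ii) any two consecutive vectors agree and have modulus 1 on at least $0.85d$ coordinates;*

*(iii) for all $l,j$ and $\omega\in[0,4]$,*
$$(g_l,g_j^\omega)=P\cdot0.8^{|l-j|}-\kappa\sigma(1-\omega)\mathbf 1_{\{B(l)=B(j)+1\}}+E,$$
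*where $0\le E\le3\eta^2$ if $l\ne j$, and $0\le E\le0.02$ if $l=j$.*

*Proof.* Generate the $d$ coordinates independently. For each coordinate, the sequence in $j$ has one of three types.

- With probability $P$, it is a symmetric Markov chain on $\{\pm1\}$ with flip probability $0.1$.
- With probability $\eta^2$, it is constantly 1.
- With probability $0.01$, draw independent uniform signs $s_B$. Given these, the terms are independent. With $B=B(j)$, the $j$-th term equals $\sigma s_B,\ -\frac12\sigma s_B,\ -\frac12s_{B-1},\ \frac12s_{B-1}$ with probabilities $\frac16,\ \frac13,\ \frac{1+\eta}4,\ \frac{1-\eta}4$.

For the third type, the conditional means of the entries of $g_j$ and $g_j^\omega$ are
$$-\tfrac\eta4s_{B-1}\qquad\text{and}\qquad\tfrac{\sigma(1-\omega)}6s_B-\tfrac{\omega\eta}4s_{B-1}.$$
Hence (iii) holds in expectation, with $E\in[\eta^2,2\eta^2]$ for $l\neq j$ and $E\in[\eta^2,\eta^2+0.01]$ for $l=j$.

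By Hoeffding's inequality, each inner product deviates by more than $\eta^2$ with probability at most $2e^{-\eta^4d/8}\le2K^{-4}$. It suffices to check $\omega\in\{0,4\}$, because the deviation is affine in $\omega$. The same bound covers each instance of (ii), where the expected fraction is at least $0.88$. It also covers the absence of a constant coordinate. A union bound and a permutation of the coordinates finish the proof. ∎

In particular,
$$(g_l,g_j^\omega)\ge0\ \text{ for } l\le j,\qquad (g_l,g_j^\omega)\ge0.7\ \text{ for } l\in\{j-1,j\}.\tag{4}$$

### A.2 Descent paths

For $1\le j\le K$ define
$$G_j=4^{-K}20^{-j}J^{-B(j)},\qquad \ell_j(z)=G_j(g_j,z),\qquad \Phi=\max_{1\le j\le K}\ell_j .$$
Note that $J^{B(j)}\le J\cdot1.5^j$. Put
$$\phi=K^280^{-K},\qquad \xi=1000^{-K},\qquad z_0=-\frac K{\kappa J}\sum_{j=1-J}^0g_j^{1-\sigma},$$
and let $U(z)=\{1\le j\le K:\ \ell_j(z)\ge\max\{\Phi(z),\phi\}-\xi\}$.

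A path $z_{k+1}=z_k-v_k$ from $z_0$ is *admissible* if $\|v_k\|_\infty\le\xi$ and the following hold.

- **(P1)** If $U(z_k)=\emptyset$, then $v_k=0$.
- **(P2)** If $U(z_k)=\{j\}$, then $v_k=Lg_j^\omega$ with $L\ge0$, $\omega\in[0,4]$ and $\sigma(1-\omega)\ge0$. The sum of $L$ over all such steps with $\sigma(1-\omega)<\beta$ is at most $2K$.
- **(P3)** If $U(z_k)=\{j-1,j\}$, then $(g_{j-1},v_k)\ge\|v_k\|_\infty/4$.

**Lemma 4.** *Along every admissible path:*

*(a) $\|z_0\|_\infty+\sum_k\|v_k\|_\infty\le4^K/2$, and $z_k(1)\le-K$;*

*(b) $\Phi(z_0)>3\phi$. If $\Phi(z_k)\le3\phi$, then $z_k(1)\le-KN$, and $G_j\le\phi/N$ for all $j$ with $\ell_j(z_k)>0$.*

*Proof.* Stage 1 begins at time 0. Stage $j$ ends, and stage $j+1$ begins, as soon as $\ell_{j+1}(z_k)\ge\ell_j(z_k)-\xi$. We prove by induction on time that $U(z_k)\subset\{j-1,j\}$ in stage $j$. Assume this for all earlier times.

*Step 1: transitions are short.* In a stage $j\ge2$, (P1)–(P3) and (4) give $(g_{j-1},v_k)\ge\|v_k\|_\infty/4$. So each step lowers $\ell_{j-1}-\ell_j$ by at least $G_{j-1}\|v_k\|_\infty/5$. This difference starts at most at $\xi$, and $j-1\in U(z_k)$ requires it to be at least $-\xi$. The steps with $j-1\in U(z_k)$ therefore have total length at most $10\xi/G_K+\xi\le1/K$ in the maximum norm.

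Let $L_j$ be the current sum of the numbers $L$ over the steps of stage $j$ with $U(z_k)=\{j\}$. Let $\omega_j$ be the corresponding weighted mean of $\omega$. For $j\le0$ put $L_j=K/(\kappa J)$ and $\omega_j=1-\sigma$. Then $\|z_k+\sum_jL_jg_j^{\omega_j}\|_\infty\le1$. Define
$$S=\sum_jL_j,\qquad Y_l=P\sum_j0.8^{|l-j|}L_j,\qquad \Lambda_B=\kappa\sum_{B(j)=B-1}\sigma(1-\omega_j)L_j .$$
We have $\Lambda_1=K$, and Lemma 3(iii) gives
$$(g_l,z_k)=\Lambda_{B(l)}-Y_l-E_l,\qquad -1\le E_l\le3\eta^2S+0.02L_l+1.\tag{5}$$

*Step 2: the displacement doubles.* In stage $j$ write $B=B(j)$ and $\Lambda=\Lambda_B$. This number is constant during the stages of block $B$. We show by induction on $j$ that

1. $2\Lambda_{B'-1}\le\Lambda_{B'}\le J\Lambda_{B'-1}$ for $2\le B'\le B$;
2. $Y_j\le1.01\Lambda$ up to and including the end of stage $j$;
3. $L_j\ge0.1\Lambda$ once stage $j$ has ended.

At the start of stage $j$ we have $Y_j\le0.81\Lambda$. For $j=1$ this follows from $\kappa J\ge40$, and otherwise from $Y_j=0.8Y_{j-1}$. A step that increases $L_j$ requires $\ell_j>0$, hence $Y_j\le\Lambda+1$ by (5). This proves claim 2.

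It follows that $L_j\le1.03\Lambda$ and $S\le3J\Lambda$, so $3\eta^2S+1\le0.01\Lambda$. Moreover $\Lambda_{B+1}\le J\Lambda$, and $\Lambda_{B'}=0$ for $B'\ge B+2$. By (5),
$$\Lambda_{B(l)}-0.82\Lambda\le(g_l,z_k)\le\Lambda_{B(l)}+1\qquad(l>j).\tag{6}$$
At the end of stage $j$ we therefore have
$$(g_j,z_k)\le(\ell_{j+1}(z_k)+\xi)/G_j\le0.06\Lambda.\tag{7}$$
On the other hand, (5) gives $(g_j,z_k)\ge0.18\Lambda-1.02L_j$. This proves claim 3.

After the first $J-1$ stages of block $B$, (P2) yields
$$\Lambda_{B+1}\ge\kappa\beta\big(0.1(J-1)\Lambda-2K\big)\ge2\Lambda .$$
This continues claim 1. It also shows that $\Lambda':=\Lambda_{B(j+1)}\ge\Lambda$ throughout stage $j$.

*Step 3: no other function interferes.* In stage $j$, (6) gives
$$\ell_{j+1}(z_k)\ge0.18\,G_{j+1}\Lambda',\qquad \ell_l(z_k)\le0.06\,G_{j+1}\Lambda'\quad(l\ge j+2).\tag{8}$$
Since $\ell_{j+1}<\ell_j-\xi$ during the stage, no $l>j$ lies in $U(z_k)$.

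Now let $l\le j-2$. At the end of stage $l$ we had $(g_l,z_k)\le0.06\Lambda_{B(l)}$ by (7). By (4) and claim 3, stage $l+1$ lowered this by at least $0.07\Lambda_{B(l)}$. By (4) and Step 1, later steps raise it by at most 1 in total. Hence $\ell_l(z_k)\le0$ and $l\notin U(z_k)$. This closes the induction on time.

Stage $K$ is never reached. Indeed, $\Lambda_B\le KJ^{B-1}$ and (5) give $\ell_{K-2},\ell_{K-1}\le800K\cdot80^{-K}<\phi-\xi$, so the path cannot move in stage $K-1$.

*Step 4: conclusions.* The sum in (a) is at most $2S+1\le7KJ\cdot1.5^K\le4^K/2$. Also $-z_k(1)\ge S-1\ge\Lambda\ge K$.

Suppose that $\Phi(z_k)\le3\phi$ in stage $j$. Then (8) gives $G_{j+1}\Lambda\le17\phi$. Since $G_{j+1}\ge4^{-K}30^{-j-1}/J$, this forces $j\ge K/2+J$. Hence $k>0$ and $\Lambda\ge KN$. Only functions of index at least $j-1$ can be positive, and
$$G_{j-1}\le400JG_{j+1}\le6800J\phi/(KN)\le\phi/N .\qquad ∎$$

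### A.3 The linear system

Add two affine functions,
$$\ell_0(z)=\phi,\qquad \ell_{K+1}(z)=\phi+\nu z(1),\qquad \nu=\phi/(KN).$$
For $0\le j\le K+1$ we have $\|\nabla\ell_j\|_\infty\le4^{-K}/d$, and $|\ell_j(z)|\le1$ when $\|z\|_\infty\le4^K$. By continuity there is $W$ with $|W-\sqrt{K+2}|\le1$ such that the numbers $h_j=1/(W-\ell_j(z_0))$ satisfy $\sum_jh_j^2=1$.

The matrix $A$ has $n=K+3$ columns and the rows
$$a_0=(h_0,\dots,h_{K+1},0),\qquad a_{i^\pm}=(h_0\partial_i\ell_0,\dots,h_{K+1}\partial_i\ell_{K+1},\pm u_i),\quad1\le i\le d,$$
where $u_i\in[0,1]$ normalizes the row. Write a dual vector as $y=(w,y^+,y^-)$ and put $z=z_0+y^++y^-$. Then $x^*=A^Ty$ has entries
$$x^*(j)=1+h_js_j,\qquad s_j:=w-W+\ell_j(z)\qquad(0\le j\le K+1),\tag{9}$$
and its last entry is $\sum_iu_i(y^+(i)-y^-(i))$.

Let $\mu=\xi^{10}$, and let $\hat x^{(l)}=(\mu/h_l)e_l$ for $l\in\{0,K+1\}$. Then
$$A\hat x^{(0)}=(\mu,0,\dots,0)^T,\qquad \|A\hat x^{(K+1)}-A\hat x^{(0)}\|_2=\sqrt2\,\mu\nu .$$

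Each $\hat x^{(l)}$ solves (2) for its own right-hand side, with $R\le K^3$. To see this, take $y^+=y^-$ such that $z=-\frac\phi2e_1$ for $l=0$, and $z=\frac\phi2e_1$ for $l=K+1$. Then $\ell_l(z)$ exceeds all other $\ell_j(z)$ by at least $\nu\phi/2\ge\mu/h_l^2$. Choose $w$ so that $s_l=\mu/h_l^2$. By (9) this is a certificate, and its $\ell_1$-norm is $|w|+\|z-z_0\|_1\le K^3$.

### A.4 The iterates follow an admissible path

Run the method with right-hand side $A\hat x^{(0)}$, and let $D_k$ refer to $\hat x^{(0)}$. Then $\mu\le D_0\le K\mu$. From $F(y_k)\le0$ we get $w_k\ge0$. Lemma 1 gives $\|x_k\|_2\le3\sqrt{D_0}$, so at all times
$$s_j\le\xi^4\qquad(0\le j\le K+1).\tag{10}$$

Split $(y_k^+,y_k^-)$ into its predictable part and a martingale $M_k$ with $M_0=0$. Put $\tilde z_k=z_0+y_k^++y_k^-$, let $z_k$ be its predictable part, and let $v_k=z_k-z_{k+1}$.

For inexact steps, let $Q_k$ be the sum of $\|v_l\|_\infty$ over those $l<k$ at which row 0 has strictly the largest absolute residual. For exact steps put $Q_k=0$. Let $\tau$ be the first $k$ with $\|M_k\|_2>\xi/K$ or $Q_k>K$.

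**Claim.** *For $k<\tau$, the rows $i^+$ and $i^-$ have the same residual, the same probability and the same potential step $t_k(i)$. Moreover $|t_k(i)|\le\xi^3$, and $z_0,\dots,z_{k+1}$ is admissible.*

We argue by induction. The predictable parts of $y_k^+$ and $y_k^-$ coincide, so the last entry of $x_k^*$ has modulus at most $\xi$. Lemma 4(a) gives $\|\tilde z_k\|_\infty\le4^K$, so the other entries are at least $-2h_j>-\frac12$. It also gives $\ell_{K+1}(z_k)<\phi-\xi$.

Together with (10), this shows that $s_j\le-\xi/2$ for every $j\ge1$ outside $U=U(z_k)$. With $\theta_j=h_j^2(s_j)_+$ we obtain
$$r_k(0)=\sum_j\theta_j-\mu,\qquad r_k(i^\pm)=\rho_k(i),\qquad \rho_k:=\frac1d\sum_{j\in U}\theta_jG_jg_j.\tag{11}$$
By monotonicity, twin rows have equal probabilities. In both cases below they also have equal steps, so $v_k(i)=2\pi_k(i^+)t_k(i)$, and (P1) is clear.

*Inexact steps.* Here $t_k(i)=\rho_k(i)$, which has modulus at most $\xi^4$.

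If $U=\{j\}$ and $v_k\ne0$, then $v_k=Lg_j^\omega$, where $\omega\in[0,1]$ is the ratio of the probabilities at the two residual levels. Definition 1 gives $\omega\le1-\beta$ unless the step is counted in $Q_{k+1}\le K+\xi$. This is (P2).

If $U=\{j-1,j\}$, then on the coordinates of Lemma 3(ii) the vector $v_k$ has maximal modulus and the sign of $g_{j-1}$. Hence $(g_{j-1},v_k)\ge0.7\|v_k\|_\infty$, which gives (P3).

*Exact steps.* Suppose $U\neq\emptyset$ and put $t^\circ=\max_{j\in U}d(s_j)_+/G_j\le\xi^3/2$. On a neighbourhood of $[-2t^\circ,2t^\circ]$, the line search objective of row $i^\pm$ equals a constant plus
$$\tfrac12\sum_{j\in U}h_j^2\big(s_j-tG_jg_j(i)/d\big)_+^2 .$$
Its derivative is nonnegative at $2t^\circ$ and nonpositive at $-2t^\circ$. By convexity, $|t_k(i)|\le2t^\circ$.

If $U=\{j\}$, then $t_k(i)=t^\circ/g_j(i)$. Thus $v_k=Lg_j^\omega$ with $\omega=2^{2-p}$, and $\sigma(1-\omega)\ge\beta$. This is (P2).

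If $U=\{j-1,j\}$, the coordinates of Lemma 3(ii) have $t_k(i)=t^\circ g_{j-1}(i)$ and the largest probability among the twin rows. So $|v_k(i)|$ has a common value $V$ there, and $\|v_k\|_\infty\le2V$. Hence $(g_{j-1},v_k)\ge0.55V$, which gives (P3). The claim follows.

Next we show that
$$\mathbb P(\tau=\infty)\ge0.98.\tag{12}$$
The claim and Lemma 4(a) give
$$\mathbb E\|M_{k\wedge\tau}\|_2^2\le\xi^3\,\mathbb E\sum_{l<\tau}\|v_l\|_1\le\xi^3d\,4^K .$$
By Doob's inequality, the martingale triggers $\tau$ with probability at most $0.01$.

It remains to bound $Q_\tau$ for inexact steps. Let $w^*(z)$ be the unique zero of
$$w\mapsto\sum_jh_j^2(w-W+\ell_j(z))_+-\mu .$$
This function is nondecreasing and 1-Lipschitz, so a step on row 0 moves $w$ toward $w^*$ without passing it. Also $0\le w^*(z_0)\le W+2$ and $|w^*(z)-w^*(z')|\le4^{-K}\|z-z'\|_1/d$. Therefore
$$\mathbb E\sum_{k<\tau}|w_{k+1}-w_k|\le W+2+\frac{4^{-K}}d\,\mathbb E\sum_{k<\tau}\|v_k\|_1\le W+3 .$$
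For a step counted in $Q$, monotonicity gives $\|v_k\|_\infty\le2\pi_k(0)|r_k(0)|$. This is twice the conditional mean of $|w_{k+1}-w_k|$. Thus $\mathbb EQ_\tau\le2(W+3)\le0.01K$, and (12) follows from Markov's inequality.

### A.5 End of the proofs

Suppose $\tau=\infty$. For $l\in\{0,K+1\}$, dropping nonnegative terms and using (9) and (10) gives
$$D_f^{x_k^*}(x_k,\hat x^{(l)})\ge-\mu s_l\ge\mu\big(\max\{\Phi(z_k),\phi\}-\ell_l(z_k)-\xi\big).\tag{13}$$
Note that $N\ge2^{\sqrt K/2}$, which exceeds any fixed power of $K$ for large $K$.

**Theorem 1.** Take $b=A\hat x^{(0)}$ and $\varepsilon=\mu\phi/(2D_0)$. Then $80^{-K}\le\varepsilon\le e^{-K-3}$ and $\chi\le K^6/\mu$, which gives the stated bounds on $\varepsilon$, $n$ and $\chi$. By (3), with probability at least $0.99$,
$$\sum_kr_k(0)^2\le200K^2\mu .$$

Suppose this holds and $T=T(\varepsilon)$ is finite. By (13), $\Phi(z_T)\le2\phi$, so $\Phi(z_k)$ must descend through $[2\phi,3\phi]$. The step entering this interval lowers $\Phi$ by at most $\xi$. By Lemma 4(b) and (11), each step inside it lowers $\Phi$ by at most
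$$\frac\phi N\|v_k\|_\infty\le\Big(\frac\phi N\Big)^2\big(\mu+r_k(0)\big)\le\Big(\frac\phi N\Big)^2\Big(2\mu+\frac{r_k(0)^2}\mu\Big).$$
Hence $2\mu T+200K^2\ge N^2/(2\phi)$, and
$$T\ge\frac{N^2}{8\mu\phi}=\frac{N^2}{16\varepsilon D_0}\ge\frac{\chi N^2}{16K^6\varepsilon}\ge\frac{\chi N}\varepsilon\ge\chi\,\varepsilon^{-1-c\beta^2}.$$

**Theorem 2.** Take $\hat x=\hat x^{(K+1)}$, $b=A\hat x$ and $b^\delta=A\hat x^{(0)}$. Then $\delta=\sqrt2\mu\nu\in[\xi^{11},\xi]$. By Lemma 4, at every time $z_k(1)<0$, and either $\Phi(z_k)>3\phi$ or $\nu z_k(1)\le-\phi$. In both cases (13) gives
$$D_f^{x_k^*}(x_k,\hat x)\ge\frac{\mu\phi}2\ge\frac{R\delta N}{3K^2}\ge R\delta N^{1/2}\ge R\,\delta^{1-c\beta^2}.\qquad ∎$$

## Appendix B Proof of Theorems 3 and 4

**Common estimates.** Write $y_k-\hat y=z_k+M_k$, where $z_0=-\hat y$, $z_{k+1}=z_k-v_k$ and $v_k(i)=\pi_k(i)r_k(i)$. Then
$$\|v_k\|_2\le\|v_k\|_1\le\sqrt{\Delta_k}\le R .$$
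The martingale $M_k$ satisfies $\mathbb E\|M_k\|_2^2\le2D_0\le R^2$. So $\sup_k\|M_k\|_2\le5R$ with probability at least $0.96$.

For finite $k\le T(\varepsilon)$ put $\Sigma_k=\sum_{j<k}\Delta_j/D_j$. The variables $X_j=r_j(i_j)^2/(2D_j)$ lie in $[0,1]$, and Lemma 1 gives $\sum_{j<k}X_j\le\ln(1/\varepsilon)+1$. For fixed $u\in(0,1]$, the process
$$\exp\Big((1-e^{-u})\Sigma_k/2-u\sum_{j<k}X_j\Big),$$
stopped at $T(\varepsilon)$, is a supermartingale. With probability at least $0.95$ it never exceeds $e^3$, and then
$$\Sigma_k\le2(1+u)\big(\ln(1/\varepsilon)+4/u\big).\tag{14}$$

We work on these two events. Let $Z=\max_{j<k}\|y_j-\hat y\|_2$. By (3) and Lemma 1, $\Delta_j\ge D_j^2/(mZ^2)$. Hence
$$k\le\frac{mZ^2\Sigma_k}{\varepsilon D_0},\tag{15}$$
and it remains to bound $Z$.

**Theorem 3.** Put $Z_0=20R$ and $\vartheta=\alpha/(100\sqrt m)$. Let $N$ be the largest nonnegative integer such that $\|z_j\|_2$ reaches $2^NZ_0$ by time $k$, or $N=0$ if there is none. Then $Z\le2^{N+2}Z_0$.

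For $1\le l\le N$, let $I_l$ consist of the times at which $\|z_j\|_2\ge2^{l-1}Z_0$ and which precede the first passage to $2^lZ_0$. These sets are disjoint and ordered in time. Moreover,
$$\sum_{j\in I_l}\|v_j\|_2\ge2^{l-2}Z_0,\qquad 2^{l-2}Z_0\le\|y_j-\hat y\|_2\le2^{l+1}Z_0\quad(j\in I_l).$$

Call $l$ *steep* if $\langle r_j,y_j-\hat y\rangle\ge\vartheta\|r_j\|_2\|y_j-\hat y\|_2$ for some $j\in I_l$. If $l$ is not steep, then $D_j\le\vartheta\|r_j\|_22^{l+1}Z_0$ on $I_l$. Since $\Delta_j\ge\|v_j\|_2\|r_j\|_2/\sqrt m$, the set $I_l$ then contributes at least $1/(8\vartheta\sqrt m)$ to $\Sigma_k$.

For each steep $l$ choose such a time $j$. Let $n_l$ and $u_l$ be the unit vectors along $r_j$ and $y_j-\hat y$, so that $\langle n_l,u_l\rangle\ge\vartheta$. Convexity and descent give $\langle r_j,y_{j'}-y_j\rangle\le0$ for $j'>j$. Consequently, for steep $l'\ge l+\log_2(16/\vartheta)$,
$$\langle n_l,u_{l'}\rangle\le2^{l-l'+3}\le\vartheta/2,\qquad\text{so}\qquad\|u_l-u_{l'}\|_2\ge\vartheta/2 .$$

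A $\vartheta/2$-separated set of unit vectors has at most $(5/\vartheta)^m$ elements. So there are at most $(5/\vartheta)^{m+1}$ steep indices, and
$$N\le(5/\vartheta)^{m+1}+8\vartheta\sqrt m\,\Sigma_k .$$
With $u=1$ in (14), this gives $Z^2\le\exp((Cm/\alpha)^{m+1})R^2\varepsilon^{-\alpha/2}$. Also $\Sigma_k\le C\alpha^{-1}\varepsilon^{-\alpha/2}$. Now (15) proves the theorem.

**Theorem 4.** Put $q=p+2$, $q'=q/(q-1)$ and $\varrho=(p/q)^2$. Write $s^{\langle a\rangle}=\operatorname{sign}(s)|s|^a$. We use the following inequality of Stroock–Varopoulos type:
$$(s-t)\big(s^{\langle q-1\rangle}-t^{\langle q-1\rangle}\big)\le(1+\varrho)\big(s^{\langle q/2\rangle}-t^{\langle q/2\rangle}\big)^2 .$$
For $st\ge0$ it follows from the arithmetic–geometric mean inequality. Otherwise scale to $s=e^{x}$ and $t=-e^{-x}$. The square is then $4\cosh^2(qx/2)$, and the left side exceeds it by $4\sinh^2(px/2)\le4\varrho\sinh^2(qx/2)$.

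Let $\|g\|_q=\|h\|_q=1$. Apply the inequality to $s=h(i)g(j)$ and $t=h(j)g(i)$, and sum over $i,j$. This yields
$$-\langle h,g^{\langle q-1\rangle}\rangle\,\langle h^{\langle q-1\rangle},g\rangle\le\varrho.\tag{16}$$

For WRaSK we have $v_j=(\Delta_j/\|r_j\|_q)\,g^{\langle q-1\rangle}$ with $g=r_j/\|r_j\|_q$. Let $\zeta=z_j-tv_j$ for $t\in[0,1]$. Where $\zeta\neq0$, define $h$ by $h^{\langle q-1\rangle}=\zeta/\|\zeta\|_{q'}$. Then
$$\frac{d}{dt}\|\zeta\|_{q'}=-\frac{\Delta_j}{\|r_j\|_q}\langle h,g^{\langle q-1\rangle}\rangle,\qquad \frac{D_j}{\|r_j\|_q}\le\|\zeta\|_{q'}\langle h^{\langle q-1\rangle},g\rangle+6\sqrt m\,R .$$
By (16) and $|\langle h,g^{\langle q-1\rangle}\rangle|\le1$,
$$\frac d{dt}\|\zeta\|_{q'}\le\frac{\Delta_j}{D_j}\big(\varrho\|\zeta\|_{q'}+6\sqrt m\,R\big).$$
Gronwall's inequality and $\|\cdot\|_2\le\|\cdot\|_{q'}$ give $Z\le C\sqrt m\,R(1+\Sigma_k)e^{\varrho\Sigma_k}$. Insert this in (15) and use (14) with $u=\alpha/8$. ∎
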